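# Inverse integer programming with many observations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the objectives under which each of many given integer solutions is optimal for its own right-hand side. For a nonnegative constraint matrix and right-hand sides in a box $[0,b]$ with $V$ integer points, Schaefer's superadditive description of this set has about $V^2$ inequalities. We show that when the numbers of rows and columns are fixed, $O(\sqrt V)$ inequalities suffice, however many solutions are observed. No exponent below $1/2$ works for every number of columns. In fixed dimension we also give upper and lower bounds that do not involve the right-hand sides.

**Keywords** Inverse optimization · Integer programming · Extended formulations · Lattice polytopes

## 1 Introduction

We study an integer program with a known $m\times n$ constraint matrix and an unknown objective. Solutions have been observed for one or more right-hand sides, and an objective is *inverse-feasible* if it makes all of them optimal. The inverse problem asks for the inverse-feasible objective nearest to a target. See [1] for the linear case and [8] for a survey.

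Schaefer [18, Theorem 2] described the inverse-feasible objectives of one observation as the projection of a polyhedron. It has a variable for each point of the set $\hat B$ of integer vectors between $0$ and the right-hand side, and $\Theta(|\hat B|^2)$ inequalities for fixed $m$. The same system handles further right-hand sides in $\hat B$ at the cost of one equation each (cf. [18, Proposition 1]). Keeping only the dynamic programming recursion leaves $O(n|\hat B|)$ inequalities. Lamperski and Schaefer [16] treated mixed-integer programs, and Bodur et al. [6] developed cutting-plane methods. One can also treat each right-hand side separately, by listing the vertices of its integer hull [10, 13] or by using the recursion of Jansen and Rohwedder [14]. The size then grows linearly with the number of observed right-hand sides, which can be $|\hat B|$.

We show that the square root of $|\hat B|$ is enough. For fixed $m$ and $n$, every set of observations in Schaefer's setting has an exact description with
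$$O\big(|\hat B|^{\frac12-\frac1{4(m+n)}}\big)$$
inequalities (Theorem 2). For even $n\ge 8$ the exponent cannot be lowered below $\frac12-\frac3n$ (Theorem 4). We also consider equality-form programs of fixed dimension with arbitrary integer data and largest $m\times m$ minor $\delta$. There, $O(\delta^{(m+1)/2})$ inequalities suffice without any restriction on the right-hand sides (Theorem 3). With $m\ge2$ and $2m+2$ columns, this exponent cannot be lowered below $(m-1)/2$.

These bounds have two limitations. They are exponential in $m+n$, so they improve on [18] only when the box is large relative to the dimension. Also, for a single observation in fixed dimension, listing vertices is already smaller. What is new is a square-root bound for arbitrarily many observations.

The main step is a bound for lattice polytopes in terms of their volume. It adapts an idea of Kwan et al. [15], who obtained square-root bounds for random polytopes and cyclic polygons by grouping facets and reusing the terms that handle nearby vertices. Our groups come from cap packings in the manner of Bárány and Larman [3]. We also use the dyadic boxes of Hayes and Larman [13] and Gomory's notion of irreducibility [12]. The lower bounds use the counting argument of Rothvoß [17] (see also [11]) and Behrend's sphere construction [4].

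## 2 Preliminaries

Let $A\in\mathbb Z_+^{m\times n}$ have no zero column, let $b\in\mathbb Z^m$ be positive, and put
$$\hat B=\{\beta\in\mathbb Z^m:0\le\beta\le b\}.$$
Let $D\subseteq\mathbb R^n$ be a polyhedron of admissible objectives. For $d\in D$ and $\beta\in\hat B$, the program $IP(d,\beta)$ is
$$\max\{d^Tx: Ax\le\beta,\ x\in\mathbb Z^n_+\}.$$
An *observation* is a pair $(x,\beta)$ with $\beta\in\hat B$ and $x$ feasible for this program. For a set $\mathcal O$ of observations, define
$$D^*(\mathcal O)=\{d\in D: x\text{ is optimal for }IP(d,\beta)\text{ for all }(x,\beta)\in\mathcal O\}.$$
The set described in [18, Theorem 2] is $D^*(\{(x^0,b)\})$.

A *description* of a polyhedron $Q$ is a real linear system whose solution set projects onto $Q$. Its *size* is its number of inequalities, and $\operatorname{xc}(Q)$ is the least size. A description of size $s$ can be rewritten as a system of equations in the original variables and $s$ nonnegative slack variables. In upper bounds we do not count the inequalities that define $D$. Logarithms are binary.

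Theorem 1 is Yannakakis' factorization theorem [19], in the form that we need.

**Theorem 1**

(a) *Let $P$ be a polytope of positive dimension with vertex set $X$. Suppose there are $s$ nonnegative functions on $X$ such that the slack of every facet, restricted to $X$, is a nonnegative combination of them. Then $\operatorname{xc}(P)\le s$.*

(b) *If $\operatorname{xc}(Q)\le s-1$, then there are vectors $p(u),q(\ell)\in\mathbb R_+^s$ with $\ell(u)=p(u)^Tq(\ell)$ for all $u\in Q$ and all affine functions $\ell$ that are nonnegative on $Q$.*

We also use four standard facts. In the first three, $C\subset\mathbb R^k$ is a convex body. A *cap* of $C$ is its intersection with a halfspace.

- **(F1)** If $c$ is the centroid of $C$, then $c-C\subseteq k(C-c)$ [7]. Hence $\operatorname{vol}(C-C)\le(k+1)^k\operatorname{vol}C$. Also, $\max_C\ell\le(k+1)\ell(c)$ for every affine $\ell$ that is nonnegative on $C$.
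- **(F2)** If $C\cap\mathbb Z^k$ lies in no hyperplane, then $|C\cap\mathbb Z^k|\le k!\operatorname{vol}C+k$ [5].
- **(F3)** The union of all caps of $C$ of volume at most $v$ has volume at most $c_k(\operatorname{vol}C)^{\frac{k-1}{k+1}}v^{\frac2{k+1}}$, where $c_k$ depends only on $k$ [2, 3].
- **(F4)** A compact set of vectors in a finite-dimensional space contains a basis of its span in which every member of the set has all coefficients in $[-1,1]$. (Take a basis of maximum volume and apply Cramer's rule.)

## 3 Describing inverse-feasible objectives

**Theorem 2** *Let $N=m+n$. For every set $\mathcal O$ of observations, $D^*(\mathcal O)$ has a description of size*
$$(N+\log|\hat B|)^{O(N)}\,|\hat B|^{1/2}.$$
*For fixed $N$, it has a description of size $O\big(|\hat B|^{\frac12-\frac1{4N}}\big)$.*

The proof uses two lemmas. The first concerns arbitrary lattice polytopes.

**Lemma 1** *Let $P\subset\mathbb R^k$, $k\ge1$, be a $k$-dimensional polytope with integer vertices and volume at most $W$, where $W\ge2$. Then*
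$$\operatorname{xc}(P)\le(2k)^{O(k)}W^{1/2}\log W.$$
*For fixed $k$, $\operatorname{xc}(P)=O\big(W^{\frac12-\frac1{2k}}\log W\big)$.*

*Proof of Lemma 1* Let $X$ be the vertex set of $P$. Take $v=W^{1/2}$ for the first bound and $v=W^{(k-1)/(2k)}$ for the second. If $\operatorname{vol}P\le v$, then $\operatorname{xc}(P)\le|X|\le k!\,v+k$ by (F2). So assume that $\operatorname{vol}P>v$.

For each facet $F$, let $s_F$ be the affine function that vanishes on $F$, is nonnegative on $P$, and is scaled so that the cap
$$C_F=\{x\in P:s_F(x)\le1\}$$
has volume $v$. By convexity, for $q\in F$ and $t\ge1$,
$$x\in P,\ s_F(x)\le t\quad\Longrightarrow\quad(1-1/t)q+x/t\in C_F.\tag{1}$$

*Step 1: packing the caps.* Let $c_F$ be the centroid of $C_F$ and put $H_F=\frac12(c_F+C_F)$. This is a subset of $C_F$ of volume $2^{-k}v$. Choose a maximal family of facets whose sets $H_F$ are pairwise disjoint, and let $K$ be its cardinality.

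For the first choice of $v$ we have $K\le2^kW/v=2^kv$. For the second, (F3) gives
$$K\le2^kc_k(W/v)^{\frac{k-1}{k+1}}=2^kc_kv.$$

Assign each facet $F$ to a member $G$ of the family with $H_F\cap H_G\ne\emptyset$. With $\kappa=2k+3$, we claim that
$$1+s_F\le\kappa(1+s_G)\quad\text{and}\quad1+s_G\le\kappa(1+s_F)\qquad\text{on }P.\tag{2}$$
A point of $H_F\cap H_G$ lies in $C_F$ and has the form $\frac12(c_G+y)$ with $y\in P$. Hence $s_F(c_G)\le2$, and (F1) gives $s_F\le2k+2$ on $C_G$. For $x\in P$, apply (1) to $G$ with $t=1+s_G(x)$. Since $s_F(q)\ge0$, we obtain $s_F(x)/t\le2k+2$. This gives the first inequality in (2). The second follows by exchanging $F$ and $G$.

*Step 2: forming groups.* Fix a member $G$ of the family. On the $(k+1)$-dimensional space of affine functions, use the norm
$$\|\ell\|=\max_{x\in P}\frac{|\ell(x)|}{1+s_G(x)}.$$
By (2), the functions $s_F$ of the facets assigned to $G$ have norm at most $\kappa$. Put $\varepsilon=1/(4(k+1)\kappa)$, and choose a maximal subset of these functions with pairwise distances greater than $\varepsilon$. Comparing volumes of balls shows that it has at most $(1+2\kappa/\varepsilon)^{k+1}$ elements. Call the corresponding facets *leaders*, and put each $F$ in the *group* of one leader $E$ with $\|s_F-s_E\|\le\varepsilon$. Over all $G$, the number of groups is $K'\le(2k)^{O(k)}K$.

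Apply (F4) to the unit ball to get a basis $e_0,\dots,e_k$, and let
$$\Psi_E=\{s_E\pm(k+1)\varepsilon e_i:0\le i\le k\}.$$
For every $F$ in the group of $E$, the function $s_F$ is a convex combination of $\Psi_E$. By (2), each $\psi\in\Psi_E$ satisfies $|\psi-s_E|\le\frac14(1+s_E)$ on $P$. That is,
$$\tfrac34s_E-\tfrac14\le\psi\le\tfrac54s_E+\tfrac14\qquad\text{on }P.\tag{3}$$

*Step 3: labeling nearby vertices.* For a leader $E$, put
$$C'_E=\{x\in P:s_E(x)\le3\},\qquad X_E=X\cap C'_E.$$
If $F$ is in the group of $E$, then $s_F$ also satisfies (3), so all vertices of $F$ belong to $X_E$. Therefore, if $X_E\subseteq E$, the group consists of $E$ alone. Call such a group *trivial*.

For a nontrivial group, $X_E$ lies in no hyperplane, and so neither does $Z_E=(C'_E-C'_E)\cap\mathbb Z^k$. By (1), $\operatorname{vol}C'_E\le3^kv$. Now (F1) and (F2) give
$$|Z_E|\le\Gamma:=k!\,(3k+3)^kv+k.$$
Choose a prime $p$ with $2\Gamma<p\le4\Gamma$. No nonzero $z\in Z_E$ lies in $p\mathbb Z^k$, since $Z_E$ would then contain the $p$ points $jz/p$, $1\le j\le p$.

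Let $h$ be uniform on $\{0,\dots,p-1\}^k$. With probability greater than $1/2$, we have $h^Tz\not\equiv0\pmod p$ for all nonzero $z\in Z_E$. In that case the *label* $h^Tx\bmod p$ is injective on $X_E$. By independent sampling and a union bound, some list of $\lfloor\log K'\rfloor+1$ vectors contains such an $h$ for every nontrivial group. Fix this list.

*Step 4: factoring the slacks.* Consider a nontrivial group, with leader $E$ and vector $h$. For $x\in X$, let $\pi(x)$ be the vertex that has the same label as $x$ and satisfies $s_E(\pi(x))\le1$. There is at most one such vertex. For an affine function $\ell$, put $\tilde\ell(x)=\ell(\pi(x))$ if $\pi(x)$ exists, and $\tilde\ell(x)=0$ otherwise.

Let $F$ be in the group, and write $s_F=\sum_{\psi\in\Psi_E}\mu_\psi\psi$ with $\mu\ge0$. Since $\ell\mapsto\tilde\ell$ is linear,
$$s_F=\tilde s_F+\sum_{\psi\in\Psi_E}\mu_\psi(\psi-\tilde\psi)\qquad\text{on }X.\tag{4}$$
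Each function $\psi-\tilde\psi$ is nonnegative on $X$. There are three cases:

1. If $\pi(x)$ does not exist, then $s_E(x)>1$, so $\psi(x)>0$ by (3).
2. If $\pi(x)=x$, then $\psi(x)-\tilde\psi(x)=0$.
3. If $\pi(x)$ exists and differs from $x$, then $s_E(x)>3$, because labels are injective on $X_E$. By (3), $\psi(x)>2$ and $\psi(\pi(x))\le3/2$.

The function $\tilde s_F$ is nonnegative and depends only on the label of $x$. It is thus a nonnegative combination of the indicators of the $p$ conditions $h^Tx\equiv\rho\pmod p$. These indicators are shared by all groups that use $h$.

For a trivial group we use $s_E$ itself. By (4) and Theorem 1(a),
$$\operatorname{xc}(P)\le2(k+1)K'+p(\log K'+1).$$
Both claims follow from the bounds on $K$, $K'$ and $p$. □

Next we pass to equality form. Let $M\in\mathbb Z^{m\times N}$ have rank $m$, where $1\le m<N$, and put
$$S(\beta)=\{x\in\mathbb Z_+^N:Mx=\beta\}.$$
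Call $x\in\mathbb Z_+^N$ *irreducible* if no nonzero $z\in\mathbb Z^N$ satisfies $Mz=0$ and $-x\le z\le x$. We use three immediate properties.

- Every vertex of $\operatorname{conv}S(\beta)$ is irreducible, as it would otherwise be the midpoint of $x+z$ and $x-z$.
- Every nonnegative integer vector below an irreducible vector is irreducible.
- If $x$ is irreducible, then $M$ is injective on the $\prod_j(x_j+1)$ integer vectors between $0$ and $x$.

**Lemma 2** *Let $W\ge2$. Let $\Pi$ be a set of pairs $(x,y)$ of irreducible vectors with $Mx=My$, $\prod_j(x_j+1)\le W$ and $\prod_j(y_j+1)\le W$. Then the cone*
$$\{c\in\mathbb R^N:c^Ty\le c^Tx\text{ for all }(x,y)\in\Pi\}$$
*has a description of size $(N+\log W)^{O(N)}W^{1/2}$. For fixed $N$, it has one of size $O\big(W^{\frac12-\frac1{4N}}\big)$.*

*Proof of Lemma 2* Partition $\Pi$ according to the number of binary digits in each of the $2N$ coordinates, where $0$ has no digits. There are at most $(2+\log W)^{2N}$ classes.

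Let $P$ be the convex hull of one class, and fix a pair $(x,y)$ in that class. Two integers with equally many binary digits differ by at most any integer with that many digits. Hence every $(u,w)\in P-P$ satisfies
$$-x\le u\le x,\qquad-y\le w\le y,\qquad Mu=Mw.\tag{5}$$

The dimension of $P$ is some $k\le2N-m\le2N-1$. If $k=0$, the class contributes one inequality. Otherwise, identify the integer points of the affine hull of $P$ with $\mathbb Z^k$, and measure volume accordingly.

By averaging over translations, some translate of $P$ within its affine hull contains at least $\operatorname{vol}P$ integer points. The difference $(u,w)$ of any two of them satisfies (5). If $u=0$, then $Mw=0$, and so $w=0$ because $y$ is irreducible. These points therefore have distinct first components. By (5), there are at most $\prod_j(x_j+1)$ of them. Thus $\operatorname{vol}P\le W$, and Lemma 1 applies.

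Write $P=\{(x',y'):E_1x'+E_2y'+E_3z=f\text{ for some }z\in\mathbb R^s_+\}$ with $s=\operatorname{xc}(P)$. By linear programming duality, $c^Ty'\le c^Tx'$ holds throughout $P$ if and only if some $\mu$ satisfies
$$E_1^T\mu=-c,\qquad E_2^T\mu=c,\qquad E_3^T\mu\ge0,\qquad f^T\mu\le0.\tag{6}$$
This system has $s+1$ inequalities. Imposing it for every class proves the first bound. For fixed $N$ we have $\frac12-\frac1{2k}\le\frac12-\frac1{4N-2}<\frac12-\frac1{4N}$, so the logarithmic factors are absorbed in the second bound. □

*Proof of Theorem 2* Add slack variables, so that $M=[A\ \ I]$ and the objective is $c=(d,0)$. Each $S(\beta)$ is finite.

For each observation, write the observed point as a convex combination, with positive weights, of vertices of $\operatorname{conv}S(\beta)$. The observed point is optimal exactly when all these vertices are optimal. Put into $\Pi$ every pair $(x,y)$ in which $x$ is one of these vertices and $y$ is any vertex of $\operatorname{conv}S(\beta)$. Then $d\in D^*(\mathcal O)$ if and only if $d\in D$ and $c^Ty\le c^Tx$ for all $(x,y)\in\Pi$.

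Every vertex $x$ that occurs is irreducible. Since $M\ge0$, the integer vectors between $0$ and $x$ are mapped injectively into $\hat B$. So $\prod_j(x_j+1)\le|\hat B|$, and likewise for $y$. Apply Lemma 2 with $W=|\hat B|$. □

The same lemmas give a bound with no sign restriction on the matrix and no restriction on the right-hand sides.

**Theorem 3** *Let $M\in\mathbb Z^{m\times N}$ have rank $m$, where $1\le m<N$, and let $\delta$ be the largest absolute value of its $m\times m$ minors. For any set $\mathcal X\subseteq\mathbb Z^N_+$, finite or infinite, the cone*
$$\{c\in\mathbb R^N:\text{every }\hat x\in\mathcal X\text{ maximizes }c^Tx\text{ over }S(M\hat x)\}\tag{7}$$
*has a description of size $(N+\log\delta)^{O(N)}\delta^{(m+1)/2}$. For fixed $N$, it has one of size $O(\delta^{(m+1)/2})$.*

*Proof* Assume $\mathcal X\ne\emptyset$. Each $\operatorname{conv}S(M\hat x)$ is a pointed polyhedron with recession cone $\{r\ge0:Mr=0\}$. So $c$ is bounded above on it if and only if $c\le M^T\nu$ for some $\nu$. We impose these $N$ inequalities.

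Write $\hat x$ as a convex combination of vertices, with positive weights, plus a recession vector $r$. Then $\hat x$ is optimal exactly when $c^Tr=0$ and all these vertices are optimal. The equations $c^Tr=0$ define a subspace and add nothing to the size. A vertex $x$ is optimal exactly when $c^T(y-x)\le0$ for every adjacent vertex $y$.

We replace each such pair $(x,y)$ by a small one. As in [9], $y-x$ is a nonnegative combination of at most $N$ integer kernel vectors of $M$ that agree with it in sign and have entries at most $\delta$ in absolute value. If some coefficient is at least $1$, let $g$ be the corresponding vector. Otherwise let $g=y-x$. In both cases $g\ne0$, $Mg=0$, $\|g\|_\infty\le N\delta$, and each $g_j$ lies between $0$ and $y_j-x_j$.

The points $x+g$ and $y-g$ are feasible, and their midpoint lies on the edge $[x,y]$. Hence $g$ is a positive multiple of $y-x$. Let $g^+$ and $g^-$ be its positive and negative parts. Then $c^Ty\le c^Tx$ is equivalent to $c^Tg^+\le c^Tg^-$. Moreover $g^-\le x$ and $g^+\le y$, so both parts are irreducible.

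Let $M_0$ be an $m\times m$ submatrix with $|\det M_0|=\delta$. By Cramer's rule, the entries of $M_0^{-1}M$ lie in $[-1,1]$. So $M_0^{-1}M$ maps the integer vectors between $0$ and $g^-$ injectively into
$$M_0^{-1}\mathbb Z^m\cap[-N^2\delta,N^2\delta]^m,$$
and the same holds for $g^+$. The lattice $M_0^{-1}\mathbb Z^m$ consists of $\delta$ cosets of $\mathbb Z^m$. Lemma 2 therefore applies to the pairs $(g^-,g^+)$ with $W=\delta(2N^2\delta+1)^m$. □

## 4 The size of the inverse problem

Given a target $d^0$ and weights $w\in\mathbb R^n_+$, the inverse problem under the $L_1$ norm is
$$\min\{w^Tt:-t\le d-d^0\le t,\ d\in D^*(\mathcal O)\}.\tag{8}$$
Substituting the systems (6) turns (8) into a linear program whose size is given by Theorem 2, plus $2n$. The $L_\infty$ norm is handled in the same way. This is a statement about size only. Our construction examines the facets of the polytopes in Lemma 2, and we do not claim that it runs in time proportional to its output.

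Table 1 compares the available descriptions. Its second row is the system
$$\phi\ge0,\qquad\phi(\beta)\ge\phi(\beta-a_j)+d_j\quad\text{whenever }\beta,\ \beta-a_j\in\hat B,$$
where $a_j$ is the $j$th column of $A$, together with $\phi(\beta)=d^Tx$ for each $(x,\beta)\in\mathcal O$.

**Table 1** Worst-case number of inequalities over all sets of observations, for fixed $m$ and $n$

| Description | Inequalities |
|---|---|
| Superadditive system [18] | $\Theta(\lvert\hat B\rvert^2)$ |
| Dynamic programming recursion | $O(\lvert\hat B\rvert)$ |
| Vertex lists for each right-hand side [10, 13] | at most $\lvert\hat B\rvert^{1+o(1)}$ |
| Theorem 2 | $O\big(\lvert\hat B\rvert^{1/2-1/(4m+4n)}\big)$ |
| Any description, for even $n\ge8$ (Theorem 4) | at least $\lvert\hat B\rvert^{1/2-3/n-o(1)}$ |

**Theorem 4**

(a) *Fix $m\ge1$ and an even $n\ge8$, and let $D=\mathbb R^n_+$. There are instances with arbitrarily large $|\hat B|$ for which*
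$$\operatorname{xc}(D^*(\mathcal O))=\Omega\Big(|\hat B|^{\frac12-\frac3n}\big/\sqrt{\log|\hat B|}\Big).$$

(b) *Fix $m\ge2$ and let $N=2m+2$. There are instances with arbitrarily large $\delta$ for which every description of (7) has size $\Omega\big(\delta^{(m-1)/2}/\sqrt{\log\delta}\big)$.*

*Proof* Fix $k\ge3$ and let $R$ be a large integer. By the pigeonhole principle there is an integer $r\le kR^2$ such that
$$Y=\{\xi\in\{1,\dots,R\}^k:\xi^T\xi=r\}$$
has at least $R^{k-2}/k$ elements. For $\gamma\in Y$, define the affine function $\ell_\gamma(\xi)=r-1-\gamma^T\xi$. Then $\ell_\gamma(\gamma)=-1$, while $0\le\ell_\gamma(\xi)\le r$ for all $\xi\in Y\setminus\{\gamma\}$.

**Lemma 3** *Suppose that for each $\xi\in Y$ we have an admissible objective $d^\xi$ and two solutions $x^\xi,y^\xi$ that are feasible for a common right-hand side. Suppose also that*

(i) *$x^\xi$ is optimal for $d^\gamma$ whenever $\gamma\ne\xi$, and*

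(ii) *$(d^\gamma)^T(x^\xi-y^\xi)=\ell_\gamma(\xi)$ for all $\gamma,\xi\in Y$.*

*Then for some $X\subseteq Y$, the set $Q_X$ of admissible objectives that make every $x^\xi$, $\xi\in X$, optimal has $\operatorname{xc}(Q_X)=\Omega\big(\sqrt{R^{k-2}/\log R}\big)$.*

*Proof of Lemma 3* Let $s=1+\max_X\operatorname{xc}(Q_X)$ and $t=s+k+1$. Fix $X$. By (i), $d^\gamma\in Q_X$ for $\gamma\in Y\setminus X$. For $\xi\in X$, the function $d\mapsto d^T(x^\xi-y^\xi)$ is nonnegative on $Q_X$. Theorem 1(b) and (ii) give vectors $p_\gamma,q_\xi\in\mathbb R^s_+$ with
$$\ell_\gamma(\xi)=p_\gamma^Tq_\xi\qquad(\gamma\in Y\setminus X,\ \xi\in X).$$
Scale each coordinate so that its maximum over the $p_\gamma$ is $1$. If a coordinate vanishes in all $p_\gamma$, set it to zero in all $q_\xi$. Then $p_\gamma\in[0,1]^s$ and $q_\xi\in[0,r]^s$.

By (F4) there is $I\subseteq Y\setminus X$ with $|I|\le t$ such that every $(\ell_\gamma,p_\gamma)$ is a combination of those indexed by $I$, with coefficients in $[-1,1]$. For $\gamma\in I$, round the entries of $p_\gamma$ down to multiples of $1/(4rst)$, obtaining $\bar p_\gamma$. Say that $\xi\in Y$ *passes* if some $q\in[0,r]^s$ satisfies
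$$|\ell_\gamma(\xi)-\bar p_\gamma^Tq|\le\frac1{4t}\qquad\text{for all }\gamma\in I.$$

Every $\xi\in X$ passes, with $q=q_\xi$. Conversely, suppose that $\xi$ passes. Then $|\ell_\gamma(\xi)-p_\gamma^Tq|$ is at most $1/(2t)$ for $\gamma\in I$, and hence at most $1/2$ for all $\gamma\in Y\setminus X$. So $\ell_\gamma(\xi)\ge-1/2$ for all these $\gamma$. Since $\ell_\xi(\xi)=-1$, we get $\xi\in X$.

Thus $I$ and the vectors $\bar p_\gamma$ determine $X$, and
$$2^{|Y|}\le\big((|Y|+1)(4rst+1)^s\big)^t.$$
Either $s\ge|Y|$, or this inequality gives $|Y|=O(s^2\log R)$. □

*Part (a).* It suffices to take $m=1$, since appending zero rows with $b_i=1$ changes $|\hat B|$ by a constant factor. Let $n=2k+2$ and put
$$T=kR,\qquad \sigma_i=(2T+1)^{i-1},\qquad\omega=R\sum_{i=1}^k\sigma_i,\qquad L=(T+1)\sigma_k+\omega+1.$$
The knapsack has the following items:

- $k$ *upper* items, of weights $L+\sigma_i$;
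- $k$ *lower* items, of weights $L-\sigma_i$;
- one *filler*, of weight $L$;
- one *heavy* item, of weight $L+\omega$.

Let $b=TL+\omega$, so that $|\hat B|=\Theta(R^{k+1})$.

For $\xi\in Y$, take the capacity $\beta=TL+\sigma^T\xi\le b$. The solution $x^\xi$ has $\xi_i$ copies of upper item $i$. The solution $y^\xi$ has one heavy item and $R-\xi_i$ copies of lower item $i$. Both are padded with fillers to $T$ items, so both have weight exactly $\beta$.

For $\gamma\in Y$, give upper item $i$ the penalty $\gamma_i$, the heavy item the penalty $r-1$, and all other items the penalty $0$. Let $d^\gamma_j$ be $r$ times the weight of item $j$, minus its penalty. Then $d^\gamma\ge0$ and (ii) holds.

To check (i), let $\gamma\ne\xi$. The value of $x^\xi$ is $r\beta-\gamma^T\xi\ge r\beta-(r-1)$. A solution that leaves capacity unused or contains a heavy item cannot do better. Any other solution has exactly $T$ items, because
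$$(T-1)(L+\sigma_k)<\beta<(T+1)(L-\sigma_k).$$
If it has $u_i$ upper and $u'_i$ lower items of index $i$, then $\sum_i(u_i-u'_i-\xi_i)\sigma_i=0$. Each coefficient is at most $2T$ in absolute value, so all coefficients vanish. Hence $u\ge\xi$, and the total penalty is at least $\gamma^T\xi$.

This proves (i). Part (a) follows from Lemma 3 and the identity $\frac{k-2}{2(k+1)}=\frac12-\frac3n$.

*Part (b).* Let $k=m+1$, and for an integer $\Delta\ge2$ let $U$ be the matrix of the equations
$$\Delta z_{i-1}-(\Delta-1)z_i=0,\qquad1\le i\le m.$$
Its integer kernel is generated by the vector $\lambda$ with $\lambda_i=\Delta^i(\Delta-1)^{m-i}$, $0\le i\le m$, and its maximal minors are $\pm\lambda_i$. Take $M=[U\ \ {-U}]$ and $R=(\Delta-1)^m$. Then $\delta=\Delta^m\le2^mR$, and $\xi\le\lambda$ for all $\xi\in Y$.

Put $x^\xi=(\xi,0)$ and $y^\xi=(0,\lambda-\xi)$. Choose $\theta$ with $\theta^T\lambda=r-1$, and let $d^\gamma=(\theta-\gamma,-\theta)$. A point $(u,u')\in S(U\xi)$ satisfies $u-u'=\xi-j\lambda$ for some integer $j$. Its value is
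$$\theta^T\xi-\big(\gamma^Tu+j(r-1)\big).$$
This gives (ii).

For $j\ge1$, the term in parentheses is at least $r-1$. For $j\le0$ we have $u\ge\xi+|j|\lambda$ and $\gamma^T\lambda\ge r$, so that term is at least $\gamma^T\xi$. For $x^\xi$ it equals $\gamma^T\xi$, which is at most $r-1$ when $\gamma\ne\xi$. This proves (i), and Lemma 3 gives (b). □

In the first two rows of Table 1, the data enter only by turning valid inequalities of one fixed polyhedron into equations. No description of that kind attains the square-root bound for large $n$.

**Proposition 1** *Take the matrix and box from the proof of Theorem 4(a). Suppose that one polyhedron has, for every $\mathcal O$, a face that projects onto $D^*(\mathcal O)$. Then it needs $\Omega(|\hat B|^{1-6/n})$ inequalities.*

*Proof* By (i) and (ii), $d^\gamma\in Q_X$ if and only if $\gamma\notin X$. So the $2^{|Y|}$ sets $Q_X$ are distinct, and each contains $0$. A polyhedron with $s$ inequalities has at most $2^s$ nonempty faces. Hence $s\ge|Y|\ge R^{k-2}/k$, while $|\hat B|=\Theta(R^{k+1})$. □

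## 5 Conclusions

In fixed dimension, the inverse-feasible objectives of any set of observations can be described with $O(|\hat B|^{1/2})$ inequalities. The exponent $1/2$ is the smallest that works for every number of columns. We do not know whether, in fixed dimension, the square root of the number of observations always suffices up to factors polylogarithmic in $|\hat B|$. The gap between the exponents $(m-1)/2$ and $(m+1)/2$ for unrestricted right-hand sides also remains.
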